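# A Least-Squares Proof of Root Cause Identification given an Acyclic Summary Causal Graph with Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Assaad, Ez-zejjari and Zan that their algorithm EasyRCA identifies the root causes of collective anomalies in a linear dynamic system. It first observes that all the regressions which the algorithm runs at a given vertex are the same regression. It then solves that regression with one variance inequality. Neither an analysis of blocked paths nor the single-door criterion is needed. Finally, since some hypotheses of the theorem were originally stated in words, it makes them precise and shows by three examples that looser readings make the theorem false.

## 1 INTRODUCTION

When one component of a monitored system fails, the time series downstream of it become anomalous too. Root cause identification asks which of the anomalous series were actually disturbed. Assaad, Ez-zejjari and Zan (2023), abbreviated AEZ below, proposed EasyRCA for this task. It finds some root causes from a summary causal graph and the onset times of the anomalies, and the others by comparing direct effects between two regimes. Their Theorem 1 states that the result is the set of root causes.

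Their argument combines two propositions on the modularity of groups of anomalies, an induction on the number of parents, and a sketched analysis of the paths blocked by an adjustment set. Passing from blocked paths to regression coefficients then requires the single-door criterion (Pearl, 2000), which rests on the soundness of d-separation.

This paper works with the structural equations instead. The step that used path blocking and the single-door criterion becomes inequality (2) below, which also proves that the regression has a unique solution. The modularity propositions and the induction turn out to be unnecessary. The algorithm is unchanged. Instantaneous relations, loops, several lags per edge and any number of root causes are allowed, and neither faithfulness nor Gaussianity is assumed.

Section 2 fixes the model and Section 3 discusses earlier work. Section 4 contains the whole proof. Section 5 shows where the theorem stops being true, and Section 6 concludes.

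## 2 PROBLEM SETUP

We recall the setting of AEZ, pointing out each place where we make an informal condition explicit.

**Definition 1 (ASCGL).** Let $\mathcal V$ be a finite set of time series. Their *full time causal graph* has the variables $Y_t$ as vertices, and edges $X_{t-\gamma}\to Y_t$ with $0\le\gamma\le\gamma_{max}$ and $(X,\gamma)\neq(Y,0)$. The *summary causal graph* $\mathcal G$ has an edge $X\to Y$ when there is such an edge for some $\gamma$. It is an *acyclic summary causal graph with loops* (ASCGL) if its only directed cycles are loops $Y\to Y$.

Both graphs always refer to the normal regime, and $\mathcal G$ is an ASCGL. For $Y\in\mathcal V$, we collect the possible parents of $Y_t$ in one vector:

$$
I_Y=\{(X,\gamma): X\in Parents(Y,\mathcal G),\ 0\le\gamma\le\gamma_{max}\}\setminus\{(Y,0)\},
\qquad
P^Y_t=(X_{t-\gamma})_{(X,\gamma)\in I_Y}.
$$

Order all the variables by time, breaking ties by a topological order of $\mathcal G$ without its loops. Every entry of $P^Y_t$ then precedes $Y_t$.

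The system is a linear structural causal model (SCM),

$$
Y_t=a^Y\cdot P^Y_t+\xi_{Y_t}, \tag{1}
$$

where $a^Y_{X,\gamma}=0$ unless $X_{t-\gamma}\to Y_t$ is an edge. The coefficient $a^Y_{X,\gamma}$ is the *direct effect* of $X_{t-\gamma}$ on $Y_t$. The noises are jointly independent and generate the process: each variable is a function of its own noise and the noises of the variables preceding it. Variables have finite variance and noises have positive variance. This regularity, tacit in AEZ, ensures that their regressions are well defined.

An *intervention* on $Y$ replaces the pair formed by $a^Y$ and the law of the noise of $Y$ with a different pair. The *normal regime* precedes all interventions, and in the *anomalous regime* all of them are in force. Within a regime, coefficients and noise laws do not depend on $t$. We write $\bar a^Y\in\mathbb R^{I_Y}$ for the coefficients of the anomalous regime, so $\bar a^Y=a^Y$ if there is no intervention on $Y$.

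**Definition 2 (Root causes).** Given the set $\mathcal A\subseteq\mathcal V$ of anomalous vertices, the set $\mathcal C$ of *root causes* consists of the vertices of $\mathcal A$ that underwent an intervention.

AEZ consider two types of intervention.

**Definition 3 (Types of intervention).** An intervention on $Y$ is *structural* if $Y$ loses a parent, that is, if some $X\in Parents(Y,\mathcal G)$ has $\bar a^Y_{X,\gamma}=0$ for all $\gamma$. It is *parametric* if the mechanism changes, $\bar a^Y\ne a^Y$, while $Y$ loses no parent and $Y_t$ gains no incoming edge.

Here a change of mechanism means a change of coefficients, and it creates no edge. AEZ leave both points implicit. Both are recorded as the setting of EasyRCA by Ruer, Loranchet, Bystrova and Assaad (2026, Assumption 8 and Appendix G.1).

**Assumption 1 (Minimality).** Every edge $X_{t-\gamma}\to Y_t$ has $a^Y_{X,\gamma}\neq0$.

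This is all we use of the minimality condition (Spirtes et al., 2000), which says that the distribution is Markov to no proper subgraph. Indeed, an edge with coefficient zero could be deleted without changing the equations.

AEZ also assume that anomalies originate in interventions and propagate through the SCM. Let $\tau_Y$ be the time at which the anomaly on $Y$ appears, with $\tau_Y=+\infty$ for $Y\notin\mathcal A$.

**Assumption 2 (Propagation).** For every $Y\in\mathcal A$:

- (i) if $Y\notin\mathcal C$, then $Y$ has a parent $X\ne Y$ in $\mathcal G$ with $\tau_X\le\tau_Y$;
- (ii) if $X_{t-\gamma}\to Y_t$ is an edge, then $\tau_Y\le\tau_X+\gamma$.

In words, an anomaly that is not created at $Y$ is inherited from a parent, and an anomaly crosses an edge within the lag of that edge. This is how AEZ interpret their Assumption 2 in the proof of their Proposition 5.

**Problem.** Show that EasyRCA recovers $\mathcal C$ from $\mathcal G$, $\gamma_{max}$, the anomalies with their appearance times, and the distributions of the two regimes.

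## 3 RELATED WORKS

The only earlier proof of the theorem that we know is that of AEZ, to whom the algorithm and its adjustment set are due. Ferreira and Assaad (2024) characterize when a direct effect is identifiable from a summary causal graph that may have cycles. They give a full path-blocking argument for a larger adjustment set, and again rely on the single-door criterion. Zan et al. (2024) prove analogues of the graphical step for threshold-based systems. Ruer et al. (2026) search for changed coefficients without a given graph, under faithfulness-type assumptions.

The fact behind our Proposition 2 is classical: in a recursive linear model, regressing a variable on predecessors that include its parents returns its structural coefficients. Wang et al. (2018), for example, use regression on parents to compare two linear models. We claim no novelty for this fact, and we prove it in full. Our contribution is the observation that it can replace the graphical machinery in the proof for EasyRCA. Proposition 1 is Proposition 5 of AEZ, with their idea argued in the contrapositive.

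Locating root causes through changes in the law of a variable given its parents is the approach of Budhathoki et al. (2021), and Li et al. (2022) use regression residuals for this purpose. The closing remark of Section 5 is an instance of their idea.

## 4 ROOT CAUSE IDENTIFICATION USING LEAST SQUARES

### 4.1 Reading root causes from the graph

EasyRCA starts by covering $\mathcal A$ with *linked anomalous graphs*. These are the subgraphs of $\mathcal G$ induced by sets $\mathcal A^1,\dots,\mathcal A^m\subseteq\mathcal A$, where each $\mathcal A^i$ is d-separated from $\mathcal A\setminus\mathcal A^i$ by some set of normal vertices. A path of one edge has no inner vertex at which it could be blocked, so no edge joins $\mathcal A^i$ to $\mathcal A\setminus\mathcal A^i$. We need nothing else about these sets.

**Definition 4 (Sub-root and time defying vertices).** A vertex $Y\in\mathcal A^i$ is a *sub-root* if it has no parent in $\mathcal A^i\setminus\{Y\}$. It is *time defying* if $\tau_Y<\tau_X$ for all its parents $X\in\mathcal A^i\setminus\{Y\}$. We write $\mathcal R$ and $\mathcal T$ for the sets of all such vertices.

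**Proposition 1.** Under Assumption 2(i), $\mathcal R\cup\mathcal T\subseteq\mathcal C$.

*Proof.* A vertex $Y\in\mathcal A^i\setminus\mathcal C$ has a parent $X\ne Y$ with $\tau_X\le\tau_Y<\infty$. This parent is anomalous and adjacent to $Y$, so it lies in $\mathcal A^i$. Hence $Y$ is neither a sub-root nor time defying. ∎

### 4.2 Reading direct effects from one regression

To obtain the direct effect of $X_{t-\gamma}$ on $Y_t$, EasyRCA takes the coefficient of $X_{t-\gamma}$ in the least-squares regression of $Y_t$ on $X_{t-\gamma}$ and an adjustment set (AEZ, Definition 11 and Section 5.1). That set consists of:

- the lags $0,\dots,\gamma_{max}$ of the parents of $Y$ other than $X$ and $Y$;
- the lags $0,\dots,\gamma_{max}$ of $X$ other than $\gamma$;
- the lags $1,\dots,\gamma_{max}$ of $Y$, if $Y$ has a loop.

When $X=Y$, the response $Y_t$ is of course not a regressor. Thus, whatever $X$ and $\gamma$ are, the regressors are exactly the entries of $P^Y_t$. There is one regression per vertex and regime. Once the intercept is fitted, it minimizes $\operatorname{Var}(Y_t-b\cdot P^Y_t)$ over $b\in\mathbb R^{I_Y}$.

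**Proposition 2.** The unique minimizer is $a^Y$ in the normal regime and $\bar a^Y$ in the anomalous regime.

*Proof.* Let $a$ be the coefficient vector of $Y$ in force at time $t$. For $b=a$, the residual is $\xi_{Y_t}$.

For $b\ne a$, let $U$ be the last entry of $P^Y_t$, in the order of Section 2, whose coefficient $c$ in $a-b$ is nonzero. Substituting the structural equations of $Y_t$ and then of $U$ gives

$$
Y_t-b\cdot P^Y_t\;=\;\xi_{Y_t}+(a-b)\cdot P^Y_t\;=\;\xi_{Y_t}+c\,\xi_U+Z,
$$

where $Z$ is a linear combination of variables preceding $U$, and hence a function of the noises of variables preceding $U$. Since $U$ precedes $Y_t$, the three terms depend on disjoint sets of noises and are independent. Therefore

$$
\operatorname{Var}(Y_t-b\cdot P^Y_t)\;\ge\;\operatorname{Var}(\xi_{Y_t})+c^2\operatorname{Var}(\xi_U)\;>\;\operatorname{Var}(\xi_{Y_t}). \tag{2}
$$

So $b$ does strictly worse than $a$. ∎

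### 4.3 Correctness of the algorithm

We can now restate Algorithm 1 of AEZ. As in their theorem, it is given the two distributions, so its comparisons are exact.

> **Algorithm 1 (EasyRCA).**
>
> 1. Form the linked anomalous graphs and find $\mathcal R$ and $\mathcal T$. Set $\mathcal D=\emptyset$.
> 2. For each $Y\in\mathcal A\setminus(\mathcal R\cup\mathcal T)$ and each $(X,\gamma)\in I_Y$ with $\gamma\ge\tau_Y-\tau_X$, compute the regression coefficient of $X_{t-\gamma}$ in both regimes, as in Section 4.2. Add $Y$ to $\mathcal D$ if the normal coefficient is nonzero and differs from the anomalous one.
> 3. Return $\mathcal R\cup\mathcal T\cup\mathcal D$.

The bound $\tau_Y-\tau_X$ is the *anomaly lag* of AEZ, understood as the delay from the anomaly on $X$ to the anomaly on $Y$. It excludes no lag when $X$ is normal.

**Theorem 1 (AEZ, Theorem 1).** Consider a linear SCM with ASCGL $\mathcal G$ and maximal lag $\gamma_{max}$, subjected to parametric or structural interventions, and let $\mathcal A$ be the set of anomalous vertices. Under Assumptions 1 and 2, EasyRCA returns exactly the set $\mathcal C$ of root causes of $\mathcal A$.

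*Proof.* By Proposition 2, a vertex $Y\in\mathcal A\setminus(\mathcal R\cup\mathcal T)$ belongs to $\mathcal D$ if and only if some $(X,\gamma)\in I_Y$ satisfies

$$
a^Y_{X,\gamma}\ne\bar a^Y_{X,\gamma},\qquad a^Y_{X,\gamma}\ne0,\qquad \gamma\ge\tau_Y-\tau_X. \tag{3}
$$

The first condition requires an intervention on $Y$, so $\mathcal D\subseteq\mathcal C$. Together with Proposition 1, this shows that every returned vertex is a root cause.

Conversely, let $Y\in\mathcal C\setminus(\mathcal R\cup\mathcal T)$. The intervention on $Y$ changes the coefficient of some edge $X_{t-\gamma}\to Y_t$. Indeed, a parametric intervention changes a coefficient and creates no edge, while a structural one sets to zero the coefficient of an edge, which was nonzero by Assumption 1. This edge satisfies the first condition of (3). It satisfies the second by Assumption 1 and the third by Assumption 2(ii). Hence $Y\in\mathcal D$. ∎

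The proof uses the type of intervention only outside $\mathcal R\cup\mathcal T$. Sub-roots and time defying vertices may therefore undergo any intervention, including a change of noise alone.

Moreover, criterion (3) was derived without Definition 3 or either assumption. So under Assumption 2(i) alone, EasyRCA is correct *if and only if* every root cause outside $\mathcal R\cup\mathcal T$ satisfies (3) for some $(X,\gamma)$.

## 5 EXAMPLES

The wording of AEZ could be read more loosely than in Section 2, by admitting changes of noise alone, by admitting new lags, or by dropping Assumption 2(ii). Each of these readings makes the theorem false.

In the three examples, $\gamma_{max}=1$, noises are standard Gaussian unless stated otherwise, and the anomaly on a series appears when its marginal law first changes. The series $X$ is stationary with $X_t=\frac12X_{t-1}+\xi_{X_t}$ for $t<0$, and a structural intervention gives $X_t=\xi_{X_t}$ for $t\ge0$. Its variance drops from $4/3$ to $1$, so $\tau_X=0$.

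**A change of noise alone.** Let $Y_t=X_t+\xi_{Y_t}$, and double the variance of $\xi_{Y_t}$ from time $0$. The variance of $Y_t$ moves from $7/3$ to $3$, so $\tau_Y=0$. No coefficient of $Y$ changes, so the first condition of (3) fails.

**A new lag.** Let $Y_t=X_t+\xi_{Y_t}$ become $Y_t=X_t+X_{t-1}+\xi_{Y_t}$ from time $0$. The parents of $Y$ in the summary graph are unchanged. Since $\operatorname{Var}(Y_0)=10/3\neq7/3$, we have $\tau_Y=0$. The only coefficient of $Y$ that changes fails the second condition of (3).

**Cancelling paths.** Let $W_t=X_t+\xi_{W_t}$ and $Y_t=W_t-X_t+\xi_{Y_t}$, and change the coefficient of $W_t$ to $2$ from time $2$. Before that time, $Y_t=\xi_{W_t}+\xi_{Y_t}$ has variance $2$, and from then on it has variance $6$. Thus $\tau_X=\tau_W=0$ and $\tau_Y=2$. Assumption 2(ii) is violated, and every lag fails the third condition of (3).

In each case $\mathcal C=\{X,Y\}$ and $Y\notin\mathcal R\cup\mathcal T$, so EasyRCA returns only $X$. Assumptions 1 and 2(i) hold in all three. So does minimality in its original form. If the normal distribution were Markov to a graph with an edge removed, then, being Gaussian, it would admit a least-squares solution with coefficient zero on that edge, contrary to Proposition 2.

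These failures belong to the algorithm rather than to the problem. By Proposition 2, the minimizer $b$ is the coefficient vector of $Y$, and the residual $Y_t-b\cdot P^Y_t$ is its noise. So for any interventions in the sense of Section 2, and without either assumption, a vertex $Y\in\mathcal A$ is a root cause exactly when the minimizer or the law of the residual differs between the regimes.

## 6 CONCLUSION

The correctness of EasyRCA follows from two facts. An inherited anomaly has an anomalous parent whose anomaly appears no later, and the regression of a variable on all its possible parents returns its structural equation. The same argument describes exactly which root causes the algorithm misses when its hypotheses are relaxed. Acyclicity of $\mathcal G$ served only to place the regressors before the response in one causal order, and independence of the noises served only to obtain (2). An extension to cyclic summary graphs or hidden common causes would have to replace these two steps.
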